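# Measuring Model Information Takes Three Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Model information is the mutual information $I$ between a trained generative model and one of its samples. Its recently reported scaling laws rest on estimates of hundreds of nats from four trained models, although without assumptions $K$ models can certify only $O(\log K)$ nats. We determine what a few diffusion models can measure. The answer depends on one number, the *sensitivity* $\delta$, which records how much the learned score fluctuates across training runs in any single direction. We give a statistic of three models whose mean lies between $I$ and $(1+\delta)I$, in every dimension and however large $I$ is. This is optimal in two ways: (1) two models do not determine $I$ within any factor, however small $\delta$ is, and (2) exponentially many models do not improve the factor $1+\delta$. We then show that for Lipschitz learners with small $\delta$ and large $I$, the held-out estimator behind the scaling laws is stable in the number of models but returns $2I$.

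## 1 Introduction

A diffusion model (Ho et al., 2020; Song et al., 2021) retains traces of the dataset it was trained on. With little data it copies training images, and with more data, models trained on disjoint sets begin to agree (Kadkhodaie et al., 2024). Pai, Stančević, Ma and Ambrogioni (2026) quantify this dependence by the *model information* and fit scaling laws to it. Each point on their curves comes from two reference models and two held-out models. They find that the curves barely move when more models are added, and they leave the apparent accuracy unexplained. This raises a question: *what can a handful of trained models reveal about model information?*

Existing theory is discouraging. The in-sample estimate from $K$ models is at most $\log K$, and distribution-free lower confidence bounds face a similar limit (McAllester and Stratos, 2020). The held-out estimate is an upper bound with no guarantee on its tightness. When it reads $1000$ nats with two reference models, these results place the truth somewhere between $\log 2$ and $1000$.

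**Our contributions.** We define the *sensitivity* $\delta$ of an ensemble of trained models. It is $O(1/N)$ for a stable learner with $N$ training points, and it can be tiny while the model information $I$ is huge. We show:

1. A statistic of three models has mean in $[I,(1+\delta)I]$. It needs only samples and score evaluations (Section 3).
2. Two models give no finite approximation factor, and $e^{cI}$ models give no factor below $1+\delta$ (Section 3.2).
3. For Lipschitz learners, the held-out estimate is $(2+o(1))I$ when $\delta\to0$ and $\log K=o(I)$. The same factor appears in the linear-Gaussian model from which the scaling law was derived (Section 4).

Large model information can therefore be measured from very few models, but stability in the number of models is not evidence that it has been.

## 2 Diffusion Models and Model Information

A trained model $\phi$ determines a law $p_0^\phi$ on $\mathbb R^d$. An *ensemble* $\Pi$ is a distribution over models, induced by the random training set and seed. Let $\Phi\sim\Pi$ and $\hat X\sim p_0^\Phi$, and assume $\mathbb E|\hat X|^2<\infty$.

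Rescaling reduces the usual linear forward processes to $\hat X_\tau=\hat X+B_\tau$, with $B$ a Brownian motion. Write $p_\tau^\phi$ for the density of $\hat X_\tau$ given $\Phi=\phi$, and $\bar p_\tau=\mathbb E p_\tau^\Phi$. Their scores are $s_\tau^\phi=\nabla\log p^\phi_\tau$ and $\bar s_\tau=\nabla\log\bar p_\tau$. We fix a noise level $t>0$ and study
$$I=I(\Phi;\hat X_t).$$

For time-dependent vector fields $u,v$, put
$$\langle u,v\rangle_\phi=\frac12\int_t^\infty \mathbb E_{X\sim p_\tau^\phi}\langle u_\tau(X),v_\tau(X)\rangle\,d\tau,\qquad \|u\|_\phi^2=\langle u,u\rangle_\phi .$$
We use three known identities (Verdú, 2010; Pai et al., 2026):
$$D_{\rm KL}(p_t^\phi\|p_t^\psi)=\|s^\phi-s^\psi\|_\phi^2,\qquad I=\mathbb E\|s^\Phi-\bar s\|_\Phi^2,\qquad \bar s_\tau(x)=\mathbb E[s_\tau^\Phi(x)\mid \hat X_\tau=x].\tag{1}$$

Let $\Psi_1,\Psi_2,\dots$ be further independent draws from $\Pi$. The held-out estimator of Pai et al. has mean
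$$I_K^{\rm out}=\mathbb E\,D_{\rm KL}\Big(p_t^\Phi\,\Big\|\,\frac1K\sum_{j\le K}p_t^{\Psi_j}\Big)\ \ge\ I .$$
We write $J=I_1^{\rm out}$. All these quantities are finite, because Tweedie's formula gives $|s^\phi_\tau(x)|^2\le\tau^{-2}\,\mathbb E_{X\sim p_0^\phi}|X-x|^2$.

## 3 Model Information from Three Models

For a random vector $V$, let $\sigma(V)$ be the least $\lambda$ such that $\log\mathbb E e^{\langle h,V-\mathbb EV\rangle}\le\lambda^2|h|^2/2$ for all $h$. The *sensitivity* of $\Pi$ is
$$\delta=\int_t^\infty\lambda_\tau^2\,d\tau,\qquad \lambda_\tau=\sup_x\sigma\big(s_\tau^\Phi(x)\big).$$
By (1), model information adds up the variance of the score over all directions. Sensitivity counts only the worst direction.

Our estimator generates and noises samples from one model, and correlates its disagreements with two others:
$$T=\big\langle s^\Phi-s^{\Psi_1},\ s^\Phi-s^{\Psi_2}\big\rangle_\Phi .$$
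Let $m_\tau(x)=\mathbb E s_\tau^\Phi(x)$ be the plain average of the scores. Then $\mathbb E[T\mid\Phi=\phi]=A_\phi:=\|s^\phi-m\|_\phi^2$. We write $A=\mathbb ET$.

> **Proposition 3.1.** Every ensemble of finite sensitivity $\delta$ satisfies
> $$I\le A\le(1+\delta)\,I .$$

*Proof.* See Appendix A.1. ∎

The posterior over models given a sample may sit on a set of prior mass $e^{-I}$, which no small collection of reference models will hit. But (1) needs only the posterior *mean* of the score. Learning $I$ nats moves this mean by at most $\lambda_\tau\sqrt{2I}$, so the error from ignoring the posterior is proportional to $I$ itself.

### 3.1 Properties of the Estimator

**When sensitivity is small.** Suppose training is deterministic and the data are i.i.d. from any law. Let $\Delta_i$ be the change in $s_\tau^\Phi(x)$ when the $i$-th point of the training set $\mathcal D$ is resampled. If $\sum_i\mathbb E[\Delta_i\Delta_i^\top\mid\mathcal D]\preceq v_\tau I_d$ for all $\mathcal D$ and $x$, the exponential Efron–Stein inequality (Boucheron et al., 2003, Theorem 2) gives $\lambda_\tau^2\le2v_\tau$. In particular, $|\Delta_i|\le\beta_\tau/N$ implies $\delta\le\frac2N\int_t^\infty\beta_\tau^2\,d\tau$.

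We also use a stronger condition. Call $\Pi$ *$\delta$-Lipschitz* if $\Phi$ is a function of a standard Gaussian vector $Z$, which may encode both data and initialization, and
$$|s_\tau^z(x)-s_\tau^{z'}(x)|\le\Lambda_\tau|z-z'|\quad\text{for all }x,z,z',\qquad\int_t^\infty\Lambda_\tau^2\,d\tau\le\delta .$$
By Gaussian concentration, the sensitivity is then at most $\delta$. For example, fitting the mean of a unit Gaussian from $N$ points gives $\delta=1/(N(1+t))$ and $I=\frac d2\log(1+\delta)$. When $1\ll N\ll d$, the first is small and the second is large.

**A single triple.** Proposition 3.1 concerns the mean of $T$. The next result bounds its fluctuations.

> **Proposition 3.2.** Every ensemble satisfies $\operatorname{Var}T\le\operatorname{Var}A_\Phi+\delta J$. Suppose further that $\Pi$ is $\delta$-Lipschitz with $\delta\le1$, that $I>0$, and that $f_\tau=|s_\tau^\Phi(\hat X_\tau)-m_\tau(\hat X_\tau)|^2$ satisfies $\mathbb E\operatorname{Var}(f_\tau\mid\Phi)\le\kappa^2(\mathbb Ef_\tau)^2$ for all $\tau\ge t$. Then
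> $$\mathbb E\,(T/I-1)^2\le\delta\,(1+16\kappa^2+13/I).$$

*Proof.* See Appendix A.2. ∎

Here $\kappa$ measures variation across generated samples of a fixed model.

**Networks in place of exact scores.** A network $\tilde s^\phi$ need not equal the score of the law it generates. This costs an additive term, whichever sampler is used.

> **Proposition 3.3.** Define $\tilde A$ and $\tilde\delta$ with $\tilde s$ in place of $s$, and let $\varepsilon=\mathbb E\|\tilde s^\Phi-s^\Phi\|_\Phi^2$. If $\varepsilon$ and $\tilde\delta$ are finite, then
> $$(\sqrt I-\sqrt\varepsilon)_+^2\le\tilde A\le(\sqrt I+\sqrt\varepsilon)^2+\tilde\delta I .$$

*Proof.* See Appendix A.1. ∎

Adding the same field to every network changes neither $\tilde A$ nor $\tilde\delta$. An error shared by all models can therefore be removed from $\varepsilon$.

### 3.2 Optimality

In both lower bounds, the estimator may be any function of the laws of the sampled models, with unlimited computation. In both, $T$ is concentrated, so a single triple does attain the guarantee of Proposition 3.1 up to a small error.

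> **Proposition 3.4 (two models are not enough).** For all $\delta>0$ and $C>1$ there are finite families of ensembles $(\Pi_c^+)_c$ and $(\Pi_c^-)_c$ such that:
>
> 1. Every member has sensitivity at most $\delta$ and $\operatorname{sd}(T)\le I/C$.
> 2. The model information is a constant $I^+>0$ on the first family and a constant $I^-\ge CI^+$ on the second.
> 3. For uniformly random $c$, two draws from $\Pi_c^+$ have exactly the same joint law as two draws from $\Pi_c^-$.

*Proof.* See Appendix B.1. ∎

Two models show where they disagree, but not which of them has left the consensus.

> **Proposition 3.5 (more models do not improve the factor).** For all $\delta,\gamma>0$ there is $c>0$ with the following property. For arbitrarily large $I_0$, there are an ensemble $\Pi_0$ with model information $I_0$ and a random ensemble $\Pi_1$, in dimension $O(I_0^{5/2})$, such that:
>
> 1. $\Pi_0$ and every realization of $\Pi_1$ have sensitivity at most $\delta$ and $\operatorname{sd}(T)=O(\sqrt I)$.
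> 2. Every realization of $\Pi_1$ has model information at most $(1+\gamma)I_0/(1+\delta)$.
> 3. For $K\le e^{cI_0}$, the laws of $K$ draws from $\Pi_0$ and from $\Pi_1$, the latter averaged over $\Pi_1$, are within total variation $e^{-cI_0}$.

*Proof.* See Appendix B.2. ∎

So an interval computed from this many models, whose endpoints have a fixed ratio below $1+\delta$, misses $I$ with probability at least $\frac12-o(1)$ on some ensemble of sensitivity at most $\delta$.

## 4 What the Held-Out Estimator Measures

### 4.1 A Factor of Two

> **Proposition 4.1.** If $\Pi$ is $\delta$-Lipschitz, then for every $K\ge1$,
> $$\Big|\sqrt{I_K^{\rm out}-I}-\sqrt I\Big|\le\sqrt{\delta I}+(1+\sqrt\delta)\sqrt{\log K}$$
> and
> $$0\le J-I_K^{\rm out}\le2(1+\sqrt\delta)\sqrt{(J-I)\log K}.$$
> In particular, $I_K^{\rm out}/I\to2$ whenever $\delta\to0$ and $(\log K)/I\to0$.

*Proof.* See Appendix C. ∎

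Informally, the posterior weights collapse onto one reference model, whose own deviation from the ensemble is as large as that of the evaluated model. Take $I=500$ and negligible $\delta$. Going from one reference model to two changes the estimate by less than $4\%$, while its error exceeds $90\%$. For comparison, Pai et al. report a median change of $1.6\%$ for this step on ImageNet.

### 4.2 The Linear-Gaussian Model

Pai et al. derive their scaling law from the model $\mathcal N(0,S)$, where $S$ is the uncentered sample covariance of $N$ standard Gaussian points in $\mathbb R^d$. Its score fluctuations grow with $|x|$, so the uniform hypotheses above fail. We compute all three quantities directly instead. Let $c_\tau=\int(\lambda+\tau)^{-1}d\mu_\eta(\lambda)$, where $\mu_\eta$ is the Marchenko–Pastur limit of the spectrum of $S$ as $N/d\to\eta$.

> **Proposition 4.2.** Fix $t>0$. If $d\to\infty$, $N/d\to\eta\in(0,\infty)$ and $\log K=o(d)$, then
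> $$\frac Id\to\frac12\int_t^\infty\frac{(1+\tau)c_\tau-1}{1+\tau}\,d\tau,\qquad \frac Ad\to\frac12\int_t^\infty c_\tau\big((1+\tau)c_\tau-1\big)\,d\tau,\qquad \frac{I_K^{\rm out}}d\to\frac{(1+t)c_t-1}2 .$$

*Proof.* See Appendix D. ∎

The limit of the held-out estimate does not depend on $K$. Letting $t\to0$ gives these ratios.

| $\eta=N/d$ | three models, $A/I$ | held-out, $I_K^{\rm out}/I$ |
|---|---|---|
| 2 | 1.41 | 3.26 |
| 4 | 1.15 | 2.43 |
| 10 | 1.05 | 2.15 |
| large | $1+\frac1{2\eta}+O(\eta^{-2})$ | $2+\frac4{3\eta}+O(\eta^{-2})$ |

The held-out estimator thus has the right $N^{-1}$ exponent, but twice the prefactor and a different transition profile. For $\eta<1$ both estimators fail: they grow like $1/t$ as $t\to0$, whereas $I$ grows like $\log(1/t)$.

## 5 Related work

**Dependence on the training set.** Yi et al. (2023) proposed the information between a dataset and a generated sample as a measure of generalization. Pai et al. (2026) supplied the score representation, the two finite-ensemble bounds and the linear-Gaussian formula for $I$. Kadkhodaie et al. (2024) and Wang et al. (2026) study the variability of denoisers across training sets, and Razafindralambo et al. (2026) average scores for generation. We show when deviations from the average score give the model information.

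**Estimating mutual information.** The in-sample and held-out constructions correspond to the InfoNCE and leave-one-out bounds (Poole et al., 2019). The quantity $J$ is the CLUB bound (Cheng et al., 2020), and $J-I$ is the lautum information (Palomar and Verdú, 2008). Closest in aim are Zheng and Benjamini (2016), who recover $I>\log K$ from $K$-class error rates in a high-dimensional Gaussian limit, using a number of test points exponential in $I$. Diffusion-based estimators (Kong et al., 2023; Franzese et al., 2024) rely on a learned marginal score, which here is the score of the whole ensemble. We know of no earlier non-asymptotic, dimension-free guarantee on relative error from a fixed number of models.

**Techniques.** The form of $T$ is Grubbs's (1948) device for separating the errors of three instruments. Bounding a posterior mean shift by information is standard (Russo and Zou, 2016); the vector form we use is that of Barnes and Özgür (2021). Proposition 3.4 exploits the reflection ambiguity of autocorrelations, familiar from phase retrieval. Proposition 3.5 adds a gating construction to the birthday argument of McAllester and Stratos (2020). The lower bound in Proposition 4.1 has the form of the frozen phase of Derrida's (1981) random energy model.

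## 6 Conclusion

Three trained diffusion models determine model information up to the factor $1+\delta$, and neither the number three nor the factor can be improved over ensembles of sensitivity $\delta$. For Lipschitz learners with small $\delta$ and large $I$, the held-out estimator reports twice the model information.

Our results are theoretical. We have not measured $\delta$ or $\varepsilon$ for trained UNets, and we do not expect $\delta$ to be small when they memorize. The theory suggests a test that needs no further training: deep in the generalization regime, $T$ should be about half the held-out estimate on the same checkpoints. Whether deliberately overlapping training sets can beat the factor $1+\delta$ for natural learners remains open.

## A The Three-Model Estimator

We repeatedly use the Donsker–Varadhan inequality, $\mathbb E_Pf\le D_{\rm KL}(P\|Q)+\log\mathbb E_Qe^f$.

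### A.1 The Mean

*Proof of Proposition 3.1.* By (1), $s^\Phi_\tau(\hat X_\tau)-\bar s_\tau(\hat X_\tau)$ is orthogonal to every square-integrable function of $\hat X_\tau$. Hence
$$A=\mathbb E\|s^\Phi-m\|_\Phi^2=I+\frac12\int_t^\infty\mathbb E\,|\bar s_\tau(\hat X_\tau)-m_\tau(\hat X_\tau)|^2\,d\tau .\tag{2}$$
This gives $A\ge I$.

Let $\Pi_{\tau,x}$ be the law of $\Phi$ given $\hat X_\tau=x$. Donsker–Varadhan applied to $\phi\mapsto\langle h,s^\phi_\tau(x)-m_\tau(x)\rangle$ gives
$$\langle h,\bar s_\tau(x)-m_\tau(x)\rangle\le D_{\rm KL}(\Pi_{\tau,x}\|\Pi)+\lambda_\tau^2|h|^2/2 .$$
Optimizing over $h$ yields $|\bar s_\tau(x)-m_\tau(x)|^2\le2\lambda_\tau^2D_{\rm KL}(\Pi_{\tau,x}\|\Pi)$. The average of this divergence over $x\sim\bar p_\tau$ is $I(\Phi;\hat X_\tau)$, which is at most $I$ by data processing. So the last term of (2) is at most $\delta I$. ∎

*Proof of Proposition 3.3.* Let $\tilde I$ be the mean of $\|\cdot\|_\Phi^2$ applied to $\tilde s^\Phi$ minus its posterior mean. The argument above gives $\tilde I\le\tilde A\le\tilde I+\tilde\delta I$. Subtracting a conditional mean is a linear contraction in $L^2$, so $|\tilde I^{1/2}-I^{1/2}|\le\sqrt\varepsilon$. ∎

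### A.2 The Fluctuations

*Proof of Proposition 3.2.* Condition on $\Phi=\phi$, and put $D=s^\phi-m$ and $E_j=s^{\Psi_j}-m$. Then
$$T-A_\phi=-\langle D,E_1\rangle_\phi-\langle D,E_2\rangle_\phi+\langle E_1,E_2\rangle_\phi ,$$
and the three terms are centered and uncorrelated. The covariance of $E_1$ at any $(\tau,x)$ is at most $\lambda_\tau^2I_d$. For a fixed field $v$, Minkowski's and the Cauchy–Schwarz inequalities therefore give
$$\big(\mathbb E\langle v,E_1\rangle_\phi^2\big)^{1/2}\le\frac12\int_t^\infty\lambda_\tau\,\mathbb E_{p^\phi_\tau}|v_\tau|\,d\tau\le\sqrt{\delta/2}\,\|v\|_\phi .$$
Thus $\operatorname{Var}(T\mid\phi)\le\delta A_\phi+\frac\delta2\mathbb E\|E_2\|_\phi^2$. Since $J=A+\mathbb E\|E_2\|_\Phi^2$, the first claim follows.

Now let $\Pi$ be $\delta$-Lipschitz. Fix $\tau$, and set $f(z,x)=|s_\tau^z(x)-m_\tau(x)|^2$ and $g(z)=\int f(z,x)p_\tau^z(x)\,dx$. Since $\sqrt{f(z,x)}\le\Lambda_\tau\mathbb E|z-Z|$, the function $f$ is bounded in $x$, locally uniformly in $z$. By (1),
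$$\int\Big(\sqrt{p_\tau^z}-\sqrt{p_\tau^{z'}}\Big)^2\le D_{\rm KL}(p_\tau^z\|p_\tau^{z'})\le\delta|z-z'|^2/2 .$$
Write
$$g(z')-g(z)=\int\big(f(z',\cdot)-f(z,\cdot)\big)p_\tau^{z'}+\int\big(f(z,\cdot)-g(z)\big)\big(p_\tau^{z'}-p_\tau^z\big).$$
In the second integral, factor the difference of densities as a difference of squares and apply Cauchy–Schwarz. This shows that $g$ is locally Lipschitz. Letting $z'\to z$ gives
$$|\nabla g(z)|\le2\Lambda_\tau\sqrt{g(z)}+\sqrt{2\delta}\,\operatorname{sd}(f_\tau\mid Z=z).$$

The Gaussian Poincaré inequality now gives $\operatorname{sd}g(Z)\le2\Lambda_\tau\sqrt{\mathbb Ef_\tau}+\sqrt{2\delta}\,\kappa\,\mathbb Ef_\tau$. Integrating in $\tau$,
$$\operatorname{sd}A_\Phi\le\sqrt{2\delta}\,(\sqrt A+\kappa A).$$
For $\delta\le1$ we have $A\le2I$. Proposition 4.1 with $K=1$, whose proof does not use this section, gives $J\le5I$. Hence $\operatorname{Var}T\le13\delta I+16\delta\kappa^2I^2$. The squared bias is at most $\delta^2I^2\le\delta I^2$. ∎

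## B Lower Bounds

The functional $\sigma$ is subadditive by Hölder's inequality, and $\sigma(V)\le\sup|V|$ by Hoeffding's lemma. We also need the standard estimate for a variable that is rarely nonzero.

**Lemma B.1.** *If $|V|\le a$ and $\mathbb P(V\ne0)\le e^{-\ell}$, then $\sigma(V)^2\le(1+o(1))\,a^2/(2\ell)$ as $\ell\to\infty$, uniformly in $V$.*

*Proof.* Projecting and scaling, take $V$ real, $a=1$ and $h>0$. Let $\psi(h)=\log\mathbb Ee^{h(V-\mathbb EV)}$. If $h\le\ell-\log(2\ell)$, then
$$\psi(h)\le\mathbb E[e^{hV}-1-hV]\le e^{h-\ell}h^2/2\le h^2/(4\ell).$$
Otherwise $h\ge\ell/2$ for large $\ell$, and $\psi(h)\le(h-\ell)_++\log2+he^{-\ell}$. The first term is at most $h^2/(4\ell)$, and the others are $o(h^2/\ell)$ uniformly. ∎

### B.1 Two Models

*Proof of Proposition 3.4.*

**Construction.** Label the vertices of an equilateral triangle of side $\varrho$ by $\mathbb Z_3$. Let $Q_k$ give the vertices $k,k+1,k+2$ masses proportional to $1,e^{-b},e^{-b^2}$. As $b\to\infty$, we have $D_{\rm KL}(Q_1\|Q_0)\sim b$ and $D_{\rm KL}(Q_{-1}\|Q_0)\sim b^2$.

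Let $q_k=Q_k*\mathcal N(0,tI_2)$ and $k^\pm=D_{\rm KL}(q_{\pm1}\|q_0)$. As $\varrho\to\infty$, these converge to the noiseless divergences, by data processing and lower semicontinuity. Fix $b$ and $\varrho$ with $k^-\ge2Ck^+>0$.

Identify $c\in\mathbb Z_3^n$ with the model $\bigotimes_iQ_{c_i}$. Let $\Pi_c^\pm$ be the law of $c\pm V$, where $V$ has i.i.d. Bernoulli$(p)$ entries.

**Indistinguishability.** Let $c$ be uniform and let $V'$ be an independent copy of $V$. Then $c'=c+V+V'$ is uniform and independent of $(V,V')$, and
$$(c+V,\ c+V')=(c'-V',\ c'-V).$$
This proves item 3.

**Information.** By independence of the blocks and rotational symmetry,
$$I^\pm=n\big[pk^\pm-D_{\rm KL}\big((1-p)q_0+pq_{\pm1}\,\|\,q_0\big)\big].$$
The subtracted term is $O(p^2)$ because $q_{\pm1}/q_0$ is bounded. Item 2 follows for small $p$.

**Sensitivity and fluctuations.** In block $i$, the score differs from that of the model $c$ only if $V_i=1$. By Tweedie's formula it then differs by at most $\varrho/\tau$. Lemma B.1 and independence give $\lambda_\tau^2\le\varrho^2/(\tau^2\log(1/p))$ for small $p$, whatever $n$ is. So the sensitivity is at most $\delta$ once $p$ is small enough.

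Finally, $T$ is a sum of $n$ independent, uniformly bounded terms, while $I^\pm$ is proportional to $n$. Taking $n$ large completes item 1. ∎

### B.2 Exponentially Many Models

Each model will have a coarse signature $z$ and a fine signature $u$. It shows $u$ only when the coarse part of the sample matches $z$. For any fixed input such a match is rare, so the sensitivity stays small even if $u$ takes few values.

*Proof of Proposition 3.5.*

**Construction.** Fix $\epsilon\in(0,\frac14)$ and let $\theta\to\infty$. Implicit constants may depend on $\epsilon$ and $\delta$. Put
$$a=(1-3\epsilon)\sqrt\delta\,\theta,\qquad n=\lceil\theta^5\rceil,\qquad M=\lceil e^{\epsilon\theta^2/2}\rceil .$$
Scaling space by $\alpha$ and $t$ by $\alpha^2$ preserves $I$, $T$ and the sensitivity, so we may take $t=1/\theta$.

Let $P$ be the projection of $\mathbb R^n$ onto the ball of radius $\sqrt n$. For a unit vector $z$, define a gate $\chi_z(w)\in[0,1]$ as a function of $\langle P(w),z\rangle$. It equals $0$ below $(1-2\epsilon)\theta$, equals $1$ above $(1-\epsilon)\theta$, and is linear in between. Thus $\chi_z$ is $1/(\epsilon\theta)$-Lipschitz.

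Let $[v]$ denote $v$ clipped to $[-2a,2a]$. With $G\sim\mathcal N(0,1)$, set
$$r(\chi,v)=e^{a\chi[v]}\big/\,\mathbb Ee^{a\chi[G]} .$$
Then $|\log r|\le4a^2$, $|\partial_\chi\log r|\le4a^2$ and $0\le\partial_v\log r\le a\chi$.

For unit vectors $z,u\in\mathbb R^n$, the model $(z,u)$ is the law of $(RW,Y)$, where $(W,Y)$ has density
$$\mathrm g(w-\theta z)\,\mathrm g(y)\,r\big(\chi_z(w),\langle u,y\rangle\big).$$
Here $\mathrm g$ is the standard Gaussian density, and $R\ge1$ is chosen below.

In both ensembles, $z$ is uniform on the sphere and independent of $u$. In $\Pi_0$, $u$ is uniform on the sphere. In $\Pi_1$, it is uniform on a list $u_1,\dots,u_M$ of i.i.d. uniform points.

**Indistinguishability.** Conditionally on using distinct list indices, $K$ draws from $\Pi_1$ are i.i.d. from $\Pi_0$. The total variation distance is therefore at most $K^2/M$.

**The scores.** The noised density at $x=(x_1,x_2)$ is the product of the densities of $\mathcal N(R\theta z,(R^2+\tau)I_n)$ and $\mathcal N(0,(1+\tau)I_n)$, times $\mathbb E\,r(\chi_z(W'),\langle u,Y'\rangle)$. Here $W'$ and $Y'$ are independent, with
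$$W'\sim\mathcal N\Big(\frac{Rx_1+\tau\theta z}{R^2+\tau},\frac{\tau I_n}{R^2+\tau}\Big),\qquad Y'\sim\mathcal N\Big(\frac{x_2}{1+\tau},\frac{\tau I_n}{1+\tau}\Big).$$
Let $\tilde{\mathbb E}$ denote expectation over $(W',Y')$ reweighted by $r$. Differentiating gives
$$s_\tau^{z,u}(x)=-\Big(\frac{x_1}{R^2+\tau},\frac{x_2}{1+\tau}\Big)+D_\tau^{z,u}(x),\qquad D_\tau^{z,u}(x)=\Big(\frac{R\,\xi}{R^2+\tau},\frac{b\,u}{1+\tau}\Big),$$
where
$$\xi=\theta z+\tilde{\mathbb E}\big[\partial_\chi\log r\cdot\nabla\chi_z(W')\big],\qquad b=\tilde{\mathbb E}\,\partial_v\log r\in\big[0,\ a\,\tilde{\mathbb E}\chi_z(W')\big].$$

**Sensitivity.** The bounds in this step hold uniformly in $x$ and for any law of $u$.

Inside the ball, the gradient of $\langle P(w),z\rangle$ is $z$. Outside, it is $\sqrt n\,z/|w|-\langle P(w),z\rangle\,w/|w|^2$. Where $\nabla\chi_z\ne0$ we have $|\langle P(w),z\rangle|\le\theta$. So for every unit vector $e$,
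$$|\langle e,\nabla\chi_z\rangle|\le\frac{|\langle e,z\rangle|+\theta/\sqrt n}{\epsilon\theta},\qquad|\langle e,\xi\rangle|\le O(\theta)\,|\langle e,z\rangle|+O(\theta^2/\sqrt n).$$
A uniform unit vector has $\sigma(z)\le n^{-1/2}$. Hence $\langle e,\xi\rangle$ has sub-Gaussian norm $O(\theta^2/\sqrt n)$, and both $\sigma(\xi)$ and $|\mathbb E\xi|$ are $o(1)$.

For the second block, put $w_0=Rx_1/(R^2+\tau)$. If $\tau\le\theta^3$, then
$$\tilde{\mathbb E}|W'-w_0|\le e^{8a^2}\big(\theta^4/R^2+\sqrt{n\theta^3}/R\big).$$
Choose $R$ so large that this implies $b\le a\chi_z(w_0)+1/\theta$. Since $|P(w_0)|\le\sqrt n$, the event $\chi_z(w_0)>0$ has probability at most $e^{-(1-2\epsilon)^2\theta^2/2}$ over $z$. Split $bu$ according to this event and apply Lemma B.1. For $\tau\le\theta^3$ we obtain
$$\sigma(bu)\le\frac{(1+o(1))\,a}{(1-2\epsilon)\theta}+\frac1\theta,\qquad|\mathbb E\,bu|=o(1).$$
For $\tau>\theta^3$ we use $|bu|\le a$ and $\int_{\theta^3}^\infty a^2(1+\tau)^{-2}d\tau=o(1)$.

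Both $R/(R^2+\tau)$ and $1/(1+\tau)$ have norm one in $L^2(0,\infty)$. The square root of the sensitivity is therefore at most $\frac{1-3\epsilon}{1-2\epsilon}\sqrt\delta+o(1)$, which is below $\sqrt\delta$ for large $\theta$.

**Information in $\Pi_1$.** Under the model $(z,u)$, we have $\langle W,z\rangle\sim\mathcal N(\theta,1)$, and $|W|^2/n\to1$ in probability. Hence $\chi_z(W)=1$ with probability $1-o(1)$.

By data processing, $I$ is at most the information carried by $(W,Y)$. This is at most the mean divergence of the law of $(W,Y)$ from any fixed density. Taking the density $\mathrm g(w)\mathrm g(y)M^{-1}\sum_jr(1,\langle u_j,y\rangle)$ gives
$$I(\Pi_1)\le\theta^2/2+\log M+4a^2\,\mathbb P(\chi_z(W)<1)=(1+\epsilon+o(1))\,\theta^2/2 .\tag{3}$$

**Information in $\Pi_0$.** Let $V$ be a uniform unit vector, and let $X$ be any jointly distributed vector in $\mathbb R^n$. Donsker–Varadhan applied to $h\langle V,X\rangle$, optimized over $h\in\mathbb R$, gives
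$$I(V;X)\ge\frac{n\,(\mathbb E\langle V,X\rangle)^2}{2\,\mathbb E|X|^2}.\tag{4}$$
Write $\hat X_t=(X_1,X_2)$. We have $\mathbb E\langle z,X_1\rangle=R\theta$ and $\mathbb E|X_1|^2=(1+o(1))R^2n$. So $I(z;X_1)\ge(1-o(1))\theta^2/2$ in both ensembles.

Given $\chi=\chi_z(W)$, the variable $v=\langle u,Y\rangle$ has density $\mathrm g(v)r(\chi,v)$. Gaussian integration by parts gives $\mathbb Ev=a\chi\,\mathbb P(|v|<2a)\ge0$ and $\mathbb Ev^2\le1+2a^2$. When $\chi=1$, the unnormalized mass of $\{|v|\ge2a\}$ is at most $2$, while the normalizer tends to infinity.

Thus $\mathbb E\langle u,X_2\rangle=(1-o(1))a$ and $\mathbb E|X_2|^2=(1+o(1))n$. By (4) and the independence of $z$ and $u$,
$$I_0\ge I(z;X_1)+I(u;X_2)\ge\big(1+(1-3\epsilon)^2\delta-o(1)\big)\,\theta^2/2 .\tag{5}$$
For small $\epsilon$, (3) and (5) give item 2.

**Fluctuations.** Since $|\xi|$ and $b$ are $O(\theta)$, both ensembles have $I\le J=O(\theta^2)$. In particular $\log M\ge3cI_0$ for some $c>0$, which gives item 3.

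By rotational symmetry, $\|D^\phi\|_\phi$ is the same for all models $\phi$, and it is $O(\theta)$. The bounds on $\mathbb E\xi$ and $\mathbb E\,bu$ give $\|\mathbb ED^{\Psi_1}\|_\phi=o(1)$ uniformly in $\phi$. Hence $A_\phi=\|D^\phi-\mathbb ED^{\Psi_1}\|_\phi^2$ varies by $o(\theta)$. Proposition 3.2 yields $\operatorname{Var}T=O(\theta^2)=O(I)$, which completes item 1. ∎

## C The Held-Out Estimator

*Proof of Proposition 4.1.*

**Likelihood ratios.** Let $\omega=(\hat X_\tau)_{\tau\ge t}$. For each $z$, define
$$\ell_z=\log\frac{p_t^z(\hat X_t)}{\bar p_t(\hat X_t)},\qquad F_z=\Big(\frac12\int_t^\infty|s_\tau^z(\hat X_\tau)-\bar s_\tau(\hat X_\tau)|^2d\tau\Big)^{1/2}.$$
The process $Y_q=q\hat X_{1/q}$, for $0<q\le1/t$, equals $q\hat X$ plus a Brownian motion. For any law of $\hat X$ with finite second moment, its density with respect to Wiener measure is
$$\exp\Big(\int\langle H_q,dY_q\rangle-\frac12\int|H_q|^2dq\Big),$$
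where $H_q$ is the posterior mean of $\hat X$ (Kailath, 1969). This density depends only on the endpoint of $Y$.

Take the ratio of these densities for $p_0^z$ and for $\bar p_0$, and use Tweedie's formula. We get
$$\ell_z=M_z-F_z^2,$$
where $M_z$ is the terminal value of a continuous martingale that starts at zero and has quadratic variation $2F_z^2$. In particular, $\mathbb EM_z=0$ and $\mathbb Ee^{\beta M_z-\beta^2F_z^2}\le1$ for all $\beta$. If $Z'$ is standard Gaussian and independent of $\omega$, then
$$L:=J-I=-\mathbb E\ell_{Z'}=\mathbb EF_{Z'}^2 .$$

**Transport.** Talagrand (1996) proved that $W_2^2(\nu,\mathrm g)\le2D_{\rm KL}(\nu\|\mathrm g)$ for the standard Gaussian law $\mathrm g$ in any dimension. Let $Z^*$ be jointly distributed with $\omega$, and suppose its conditional law given $\omega$ has mean divergence at most $k$ from $\mathrm g$. Coupling conditionally on $\omega$ gives a $Z'$ as above with $\mathbb E|Z^*-Z'|^2\le2k$. The map $z\mapsto F_z$ is $\sqrt{\delta/2}$-Lipschitz, so
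$$\big|(\mathbb EF_{Z^*}^2)^{1/2}-\sqrt L\big|\le\sqrt{\delta k}.\tag{6}$$
First take $Z^*=Z$, the vector that produced the sample. Then $\mathbb EF_Z^2=I$ by (1), and $I(Z;\omega)=I$ by the Markov property. Hence
$$|\sqrt I-\sqrt L|\le\sqrt{\delta I}.\tag{7}$$

**Finitely many reference models.** Let $Z_1,\dots,Z_K$ index the reference models, and abbreviate $\ell_j=\ell_{Z_j}$, and similarly $M_j$ and $F_j$. Then
$$\Gamma:=I_K^{\rm out}-I=-\mathbb E\log\frac1K\sum_je^{\ell_j},$$
and $\Gamma\le L$ by Jensen's inequality. Let $w_j\propto e^{\ell_j}$ be the posterior weights, and set
$$L^*=\mathbb E\sum_jw_jF_j^2,\qquad\mu=\mathbb E\sum_jw_jM_j,\qquad\rho=\mathbb E\sum_jw_j\log(Kw_j)\in[0,\log K].$$
For any reals $f_j$,
$$\log\frac1K\sum_je^{f_j}\ge\sum_jw_jf_j-\sum_jw_j\log(Kw_j),$$
with equality at $f_j=\ell_j$. The equality case gives $\Gamma=L^*-\mu+\rho$.

For $f_j=\beta M_j-\beta^2F_j^2$, the left side has nonpositive mean. So $\beta\mu\le\beta^2L^*+\rho$ for all $\beta>0$, which gives $\mu\le2\sqrt{\rho L^*}$. Therefore
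$$\Gamma\ge\big(\sqrt{L^*}-\sqrt\rho\big)^2 .$$

Now let $Z^*$ equal $Z_j$ with probability $w_j$. Given $\omega$, its law is at most $K\mathrm g$. So (6) applies with $k=\log K$ and gives $\sqrt{L^*}\ge\sqrt L-\sqrt{\delta\log K}$. Altogether,
$$\sqrt L-(1+\sqrt\delta)\sqrt{\log K}\le\sqrt\Gamma\le\sqrt L .$$
Together with (7), this proves the first claim. The second follows from $J-I_K^{\rm out}=L-\Gamma\le2\sqrt L\,(\sqrt L-\sqrt\Gamma)$. ∎

## D The Linear-Gaussian Model

*Proof of Proposition 4.2.* Pai et al. (2026, Appendix C) prove that
$$\frac Id\to\frac12\Big[\log(1+t)-\int\log(\lambda+t)\,d\mu_\eta(\lambda)\Big].$$
This equals the stated limit, since both vanish as $t\to\infty$ and have the same derivative.

Let $R_\tau=(S+\tau I_d)^{-1}$, so that $s_\tau^\Phi(x)=-R_\tau x$. By rotational invariance, $\mathbb ER_\tau=c_{\tau,d}I_d$, where $(1+\tau)^{-1}\le c_{\tau,d}\le\tau^{-1}$ and $c_{\tau,d}\to c_\tau$. The integrand of $A$ is
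$$\tfrac12\,\mathbb E\operatorname{tr}\big[(R_\tau-c_{\tau,d}I_d)^2(S+\tau I_d)\big]=\tfrac d2\,c_{\tau,d}\big((1+\tau)c_{\tau,d}-1\big)\le\frac{d}{2\tau^2}.$$
Dominated convergence gives the second limit.

The formula for the divergence between Gaussians gives $J=\frac d2((1+t)c_{t,d}-1)$. It remains to compare $J$ with $I_K^{\rm out}$. Write $S=ZZ^\top/N$. The gradient of $\log p_t^Z(x)$ in $Z$ is $N^{-1}(R_txx^\top R_t-R_t)Z$. Since $\lambda/(\lambda+t)^2\le1/(4t)$, its Frobenius norm is at most
$$\Lambda(x)=\frac{\sqrt d}{2\sqrt{Nt}}+\frac{|x|^2}{2\sqrt N\,t^{3/2}}.$$
Bound the reference mixture by its largest component. Gaussian concentration and the sub-Gaussian maximal inequality then give
$$0\le J-I_K^{\rm out}\le\mathbb E\Lambda(\hat X_t)\sqrt{2\log K}=O(\sqrt{d\log K})=o(d).\qquad∎$$

**The small-noise limit.** The Marchenko–Pastur equation is $1/c_\tau=\tau+\eta/(\eta+c_\tau)$. For $\eta>1$ it gives $c_0=\eta/(\eta-1)$. Substituting $y=c_\tau/(\eta+c_\tau)$ and letting $t\to0$, the limits of $I/d$, $A/d$ and $I_K^{\rm out}/d$ become
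$$\frac12\Big[1+(\eta-1)\log\Big(1-\frac1\eta\Big)\Big],\qquad\frac\eta2\int_0^{1/\eta}\frac{y-\eta y^3}{(1-y)^2}\,dy,\qquad\frac1{2(\eta-1)} .$$
These give the table in Section 4.2.
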